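# The memory of the sequence of sample Fréchet means

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rescaled sample Fréchet means of i.i.d. points on a Riemannian manifold are known to have a Brownian limit. We ask whether the sequence of means itself becomes Markov. We assume a $C^2$ density whose compact support avoids the cut locus of a unique, nondegenerate Fréchet mean. If the curvature does not vanish identically on the support, the law of the sequence is singular with respect to that of every Markov chain. We find the limiting total variation distance from conditional independence of the past and the future, given the present, and show that it has a phase transition. It equals one exactly when the number $q$ of eigenvalues with real part at least $1/2$ of an explicit linear operator is positive. On events of probability tending to one, the future determines exactly $q$ more real parameters of the past than the present does, in the sense of Hausdorff dimension. Both phases occur on spheres and on hyperbolic spaces of every dimension at least two.

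## 1. Introduction

The running average of i.i.d. random vectors is a Markov chain: once the $n$th average is known, the later averages say nothing more about the first $n$ observations. On a Riemannian manifold with distance $\rho$, the average of $X_1,\ldots,X_k$ is replaced by a sample Fréchet mean
$$\mu_k\in\operatorname*{arg\,min}_{x}\sum_{i=1}^k\rho(x,X_i)^2 .$$
Central limit theorems for $\mu_k$ about the population mean $\mu$ were obtained in [6] and [12]. They have since been extended to allow contributions from the cut locus [8], dependent data [1] and nonstandard asymptotics [14]. A recursive substitute for $\mu_k$, which is Markov by construction, was studied in [3].

The work closest to this paper is that of Le [13], who proved that $n^{-1/2}[nt]\exp_\mu^{-1}(\mu_{[nt]})$ converges weakly to a linear image of Brownian motion. She pointed out that $\{\mu_k\}$ is generally not a Markov chain, and her proof compares it with one in the uniform distance. A related deterministic obstruction, to updating logistic regression estimates exactly from a continuous summary of fixed dimension, appears in [10]. None of these results measures the dependence that remains between the past and the future. Does the Markov property hold in the limit of large samples? If it does not, how much do $\mu_{n+1},\mu_{n+2},\ldots$ reveal about $X_1,\ldots,X_n$ beyond what $\mu_n$ reveals?

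We answer these questions when $X_1$ has a $C^2$ density whose compact support avoids the cut locus of a unique, nondegenerate mean. Any curvature on the support leaves a dependence that does not vanish as $n\to\infty$ (Theorem 1), and makes the law of $\{\mu_k\}$ singular with respect to every Markov law. The strength of the dependence is governed by an operator $\mathcal L$, defined in (1), built from the derivative of the Hessian of $\rho^2/2$. If all its eigenvalues have real part below $1/2$, then the future acts asymptotically as a noisy Gaussian measurement of the past. If $q\geq1$ of them have real part at least $1/2$, then, with probability tending to one, the future determines $q$ further real parameters of the past *exactly* (Theorem 2). For data spread uniformly around a thin ring, the transition occurs at radius about $1.04$ on the unit $2$-sphere and about $1.7$ in the hyperbolic plane. The limit in [13] is Brownian on both sides of it.

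The mechanism is a feedback. Two samples with the same mean generally have different empirical Hessians, so they need different new observations to move their means to the same next position. Those observations change the difference of the Hessians again. The difference between the summed Hessians therefore evolves like $k^{\mathcal L}$, and it has to be compared with sampling noise of size $k^{1/2}$.

A threshold at eigenvalue $1/2$ is familiar from the fluctuations of urns and reinforced walks [5, 9]. A linear analogue of the recovery of the past from the future occurs for the transformations of Brownian motion studied in [11]. Our proofs also adapt Le Cam's expansion of likelihood ratios [16, Chapter 7], the Fourier method for conditional limit theorems [15], and the Lyapunov–Perron and holonomy arguments of hyperbolic dynamics [4].

In the next section we construct, from a given sequence of observations, a second sequence with the same means from time $n$ onwards, and compare their likelihoods. The final section deduces the main results and computes the thresholds in constant curvature.

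## 2. An auxiliary sequence with the same sample means

Let $\mathbf M$ be a complete connected smooth Riemannian manifold of dimension $d$. Write $H_{x,y}$ for the Hessian at $x$ of $\frac12\rho(\cdot,y)^2$. Let $\{X_k\mid k\geq1\}$ be i.i.d., and let $\mu_k$ be a sample Fréchet mean, chosen as a Borel function of $X_1,\ldots,X_k$. Throughout the paper we make the following assumption.

**(A)** *$X_1$ has a $C^2$ density with compact support and a unique Fréchet mean $\mu$. The support does not meet the cut locus of $\mu$, and $\Lambda=\mathrm E[H_{\mu,X_1}]$ is invertible.*

By the first variation formula, $v_1+\cdots+v_k=0$ whenever each $v_i$ is a shortest vector with $\exp_{\mu_k}(v_i)=X_i$. Hence $\mu_k$ and $X_1,\ldots,X_{k-1}$ determine $X_k$. In particular, $(\mu_1,\ldots,\mu_n)$ and $(X_1,\ldots,X_n)$ generate the same $\sigma$-field.

Identify the tangent space at $\mu$ with $\mathbb R^d$ and put $\xi_k=\exp_\mu^{-1}(X_k)$. Then $\mathrm E[\xi_1]=0$ and $\Lambda$ is positive definite. The law $\nu$ of $\xi_1$ has a $C^2$ density $p$ with compact support $K$. Write $H(\xi)=H_{\mu,\exp_\mu\xi}$. This takes values in the space $\mathbb S$ of symmetric $d\times d$ matrices, which we give the trace inner product. Define linear operators on $\mathbb S$ by
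$$L(\xi)A=dH(\xi)[A\Lambda^{-1}\xi],\qquad \mathcal L=\mathrm E[L(\xi_1)],\tag{1}$$
and write $t^{\mathcal L}=e^{\mathcal L\log t}$. Let $\Pi$ be the spectral projection of $\mathcal L$ for the eigenvalues with real part at least $1/2$. Its rank $q$ is the number of these eigenvalues, counted with algebraic multiplicity.

Since $p\geq0$ has bounded second derivatives, $|\nabla p|^2\leq Cp$, so $\sqrt p$ is Lipschitz. Also $\mathrm E[1/p(\xi_1)]\leq\operatorname{vol}(K)$. Hence the $\mathbb S$-valued score $s$, defined on $\{p>0\}$ by
$$\langle s(\xi),A\rangle=\frac{\operatorname{div}(p(\xi)A\Lambda^{-1}\xi)}{p(\xi)},$$
has mean zero and finite covariance operator $\mathcal I$. Integration by parts gives
$$\mathrm E\big[\langle s(\xi_1),A\rangle\,\langle\Lambda^{-1}A\Lambda^{-1}\xi_1,\xi_1\rangle\big]=-2\,\mathrm E\big[|\Lambda^{-1/2}A\Lambda^{-1}\xi_1|^2\big].$$
The right side is nonzero for $A\neq0$. Thus $\mathcal I$ is positive definite, and so is
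$$Q_T=\int_1^T(t^{\mathcal L})^{\top}\,\mathcal I\,t^{\mathcal L}\,\frac{dt}{t^2},\qquad T>1.\tag{2}$$
The integral converges at $T=\infty$ if $q=0$. Finally, let $\tilde H(\xi)$ be $H(\xi)-\Lambda$ minus its linear regression on $\xi$ under $\nu$, and put
$$\Sigma=\operatorname{cov}(\tilde H(\xi_1)),\qquad Z_n=\frac1{\sqrt n}\sum_{i=1}^n\tilde H(\xi_i).$$

We next write the equation for the mean in coordinates. The function $\Psi(x,\xi)=\frac12\rho(\exp_\mu x,\exp_\mu\xi)^2$ is smooth near $\{0\}\times K$. Take a smooth cut-off $\chi$, equal to one near $K$ and supported close to $K$. For $x$ in a small closed ball $B$ about $0$ and $\xi\in\mathbb R^d$, set
$$u(x,\xi)=\xi-\chi(\xi)\{\xi+\nabla_x\Psi(x,\xi)\},\qquad U_k(x)=\sum_{i=1}^ku(x,\xi_i).$$
Then $u$ is a gradient in $x$, it equals $-\nabla_x\Psi$ for $\xi$ near $K$, and $u(0,\xi)=\xi$. We extend $H$ from a neighbourhood of $K$ to $\mathbb R^d$ as $-\partial_xu(0,\cdot)$. Uniformly in $\xi$,
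$$\partial_\xi u=I+O(|x|),\qquad\partial^2_\xi u=O(|x|),\qquad\partial_xu=-H(\xi)+O(|x|).\tag{3}$$
Choose $B$ so small that the first error has norm at most $1/2$ and the last at most a quarter of the least eigenvalue of $\Lambda$. Each $u(x,\cdot)$ is then a diffeomorphism of $\mathbb R^d$.

There is a $\delta>0$ with the following property. Every probability measure $\nu'$ on $K$ with Wasserstein distance $W_1(\nu',\nu)\leq\delta$ has, when mapped to $\mathbf M$, a unique Fréchet mean, whose coordinate is the only zero in $B$ of $\int u(\cdot,\xi)\,\nu'(d\xi)$. Indeed, all such means lie in one compact set, on which the Fréchet function depends uniformly continuously on $\nu'$. For small $\delta$, the uniqueness of $\mu$ forces their coordinates into the interior of $B$, where the Fréchet function is strictly convex.

Below, $n$ is always sufficiently large. Constants $C,c>0$ do not depend on $n,k,N$ or the sequences considered, while $C_n,c_n>0$ may depend on $n$. Put $\epsilon_k=\sqrt{(\log k)/k}$. We shall often use
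$$\sum_{j\geq k}(j/k)^{\alpha}\,\epsilon_j/j\leq C\epsilon_k\qquad\text{for fixed }\alpha<1/2.$$

Let $\phi(\xi)=(\xi,H(\xi)-\Lambda,L(\xi)-\mathcal L)$, and fix an open ball $K^+$ containing all points within distance one of $K$. For $n\leq N\leq\infty$, call a deterministic sequence $\{\xi_i\}$ in $K^+$ *regular on $[n,N]$* if
$$\Big|\sum_{i\leq k}\phi(\xi_i)\Big|<2k\epsilon_k\qquad\text{for all integers }k\in[n,N].$$
For these $k$ we have $-\nabla U_k\geq ckI$ on $B$ and $U_k(0)=O(k\epsilon_k)$. So $U_k$ has a unique zero $m_k$ in $B$, and
$$m_k=\Lambda^{-1}\frac1k\sum_{i\leq k}\xi_i+O(\epsilon_k^2),\qquad-\nabla U_k(x)=k\{\Lambda+O(\epsilon_k)\}\quad\text{for }x=O(\epsilon_k).\tag{4}$$

Write $\nu_k$ for the empirical measure of $\xi_1,\ldots,\xi_k$. Let $\Omega_n$ be the event that, for all $k\geq n$,
$$\Big|\sum_{i\leq k}\phi(\xi_i)\Big|+\Big|\sum_{i\leq k}s(\xi_i)\Big|\leq k\epsilon_k,\qquad\sum_{i\leq k}\frac1{p(\xi_i)}\leq2k\operatorname{vol}(K),\qquad W_1(\nu_k,\nu)\leq\frac\delta4,\tag{5}$$
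and that, for each eigenvalue $z$ of $\mathcal L$ with real part $1/2$,
$$\sum_{k\leq N}k^{-1-z}\sum_{i\leq k}\{H(\xi_i)-\Lambda\}=o(\log N)\qquad\text{as }N\to\infty.\tag{6}$$
Then $\mathrm P(\Omega_n)\to1$. For (5), this follows from the strong law and the law of the iterated logarithm. For (6), put $a_i=\sum_{k\geq i}k^{-1-z}=O(i^{-1/2})$, so that the left side equals $\sum_{i\leq N}(a_i-a_{N+1})\{H(\xi_i)-\Lambda\}$. The part containing $a_i$ is almost surely $o(\log N)$, by Kolmogorov's convergence criterion and Kronecker's lemma. The other part is almost surely $O(\sqrt{\log N})$.

Suppose that $\{\xi_i\}$ is regular on $[n,N]$, and that $\xi_1',\ldots,\xi_n'\in\mathbb R^d$ satisfy $U_n'(m_n)=0$. Here primes denote quantities formed from the second sequence. There is a unique continuation $\xi'_{n+1},\xi'_{n+2},\ldots$ with $U_k'(m_k)=0$ for $n\leq k\leq N$. We call $\{\xi_i'\}$ a *companion* of $\{\xi_i\}$, and put
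$$D_k=U_k'-U_k,\qquad S_k=-\nabla D_k(0)=\sum_{i\leq k}\{H(\xi_i')-H(\xi_i)\},\qquad b_k=|S_k|+\sup_B|\nabla^2D_k|.$$
The first lemma describes the feedback mentioned in the introduction.

**Lemma 1.** *For a companion of a sequence that is regular on $[n,N]$, the following hold for indices in that range.*

(i) *We have $\xi'_{k+1}=\xi_{k+1}+v_k(\xi_{k+1})$, where the smooth field $v_k$ depends only on the first $k$ terms of the two sequences, and*
$$\|v_k(\xi)-k^{-1}S_k\Lambda^{-1}\xi\|_{C^1(K^+)}\leq C\epsilon_kb_k/k.$$

(ii) $b_k\leq C\big(b_n+|S_k|+\sum_{n\leq j<k}|S_j|/j\big)$.

(iii) *There are operators $R_k$ on $\mathbb S$, not depending on the companion, with $\|R_k\|\leq C\epsilon_k$ and with $R_N=0$ if $N<\infty$, such that $\hat S_k=(I+R_k)S_k$ satisfies*
$$\hat S_{k+1}=(1+1/k)^{\mathcal L}\hat S_k+e_k,\qquad|e_k|\leq C(\epsilon_k+b_k/k)\,b_k/k.$$

*Proof.* For $\xi\in K^+$, let $m=m(\xi)$ be the unique zero in $B$ of $U_k+u(\cdot,\xi)$. By (3), (4) and implicit differentiation,
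$$m-m_k=k^{-1}\{\Lambda^{-1}\xi+O(\epsilon_k)\},\qquad\nabla m=k^{-1}\{\Lambda^{-1}+O(\epsilon_k)\}.$$
Define $v=v_k(\xi)$ by
$$u(m,\xi+v)-u(m,\xi)=-D_k(m).$$
The left side is $\{I+O(\epsilon_k)\}v$. Since $D_k(m_k)=0$, the right side is $\{S_k+O(\epsilon_kb_k)\}(m-m_k)$. This gives the uniform bound in (i), and hence $|v|\leq Cb_k/k$. Differentiating the equation in $\xi$ and using (3) gives
$$\{I+O(\epsilon_k)\}\nabla v+O(\epsilon_k|v|)+O(|v|/k)=\{S_k+O(\epsilon_kb_k)\}\nabla m,$$
which proves the rest of (i).

Write $t_k=\sup_B|\nabla^2D_k|$. By (i),
$$t_{k+1}\leq t_k+C|v_k(\xi_{k+1})|\leq(1+C\epsilon_k/k)\,t_k+C|S_k|/k.$$
As $\sum\epsilon_k/k<\infty$, this gives (ii).

By (i) and Taylor's formula,
$$S_{k+1}=\{I+k^{-1}L(\xi_{k+1})\}S_k+O\big((\epsilon_k+b_k/k)b_k/k\big).$$
Put $R_k=\sum_{k\leq j<N}j^{-1}\{L(\xi_{j+1})-\mathcal L\}$. Regularity and summation by parts show that this sum converges and is $O(\epsilon_k)$. Part (iii) now follows from
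$$(I+R_{k+1})\{I+k^{-1}L(\xi_{k+1})\}=I+R_k+k^{-1}\mathcal L+O(\epsilon_k/k)=(1+1/k)^{\mathcal L}(I+R_k)+O(\epsilon_k/k).\qquad\square$$

Call a sequence $(S_k,b_k)$ with $|S_k|\leq b_k$ *tame* if it satisfies (ii) and (iii) with the stronger bound $|e_k|\leq C\epsilon_kb_k/k$. A companion gives a tame sequence for as long as $b_k\leq Ck\epsilon_k$. The derivative at $t=0$ of a smooth family of companions, equal at $t=0$ to the given sequence, is always tame. To see this, divide the statements of Lemma 1 by $t$ and let $t\downarrow0$.

**Lemma 2.** *Let $(S_k,b_k)$ be tame on $[n,N]$. Fix $a>0$ that is not the real part of an eigenvalue of $\mathcal L$, and let $\Pi_a$ be the spectral projection for real parts greater than $a$.*

(i) *Suppose that $N<\infty$ and $\Pi_aS_N=0$, or that $N=\infty$ and $\sup_kk^{-a}b_k<\infty$. Then*
$$b_k\leq Cb_n(k/n)^a\qquad\text{and}\qquad|\Pi_aS_n|\leq C\epsilon_nb_n.$$

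(ii) *Fix $C_0$. If $b_n\leq C_0|\Pi_aS_n|$, then $b_k\leq C|\Pi_a\hat S_k|$ for all $k\in[n,N]$.*

*Proof.* There is an $a'>a$ such that $\|t^{\mathcal L}(I-\Pi_a)\|\leq Ct^a$ and $\|t^{-\mathcal L}\Pi_a\|\leq Ct^{-a'}$ for $t\geq1$. Iterating the recursion gives
$$\hat S_k=(k/n)^{\mathcal L}\hat S_n+\sum_{n\leq j<k}\big(k/(j+1)\big)^{\mathcal L}e_j.\tag{7}$$
Under either hypothesis of (i), iterating backwards gives
$$\Pi_a\hat S_k=-\sum_{k\leq j<N}\big(k/(j+1)\big)^{\mathcal L}\Pi_ae_j.$$
Let $\sigma=\sup_k(k/n)^{-a}b_k$, which is finite. The two identities yield
$$|\Pi_a\hat S_k|\leq C\epsilon_n\sigma(k/n)^a,\qquad|(I-\Pi_a)\hat S_k|\leq C(b_n+\epsilon_n\sigma)(k/n)^a.$$
By Lemma 1(ii), $\sigma\leq C(b_n+\epsilon_n\sigma)$. Hence $\sigma\leq Cb_n$, and (i) follows.

For (ii), put $P_k=\Pi_a\hat S_k$, so that $b_n\leq2C_0|P_n|$. On $\Pi_a\mathbb S$ use the equivalent norm $|A|_*=\sup_{t\geq1}t^{a'}|t^{-\mathcal L}A|$, which satisfies $|t^{\mathcal L}A|_*\geq t^{a'}|A|_*$ for $t\geq1$. Suppose that $b_j\leq C_1|P_j|$ for $n\leq j<k$. For these $j$, and $n$ large in terms of $C_1$,
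$$|P_{j+1}|_*\geq\{(1+1/j)^{a'}-CC_1\epsilon_j/j\}|P_j|_*\geq(1+1/j)^a|P_j|_*.$$
Thus $|P_j|\leq C(j/i)^a|P_i|$ for $n\leq j\leq i\leq k$. Then (7) gives $|(I-\Pi_a)\hat S_i|\leq C(1+C_1\epsilon_n)|P_i|$, and so
$$|S_i|\leq C(1+C_1\epsilon_n)(i/k)^a|P_k|.$$
By Lemma 1(ii), $b_k\leq C_2(1+C_1\epsilon_n)|P_k|$, where $C_2\geq C_0$ does not depend on $C_1$. Taking $C_1=2C_2$ completes the induction. $\square$

If both sequences are to look like samples from $\nu$, the rapidly growing components of $S_k$ must be almost absent at time $n$. This includes the critical components.

**Lemma 3.** *Suppose that a sequence and its companion both satisfy the conditions defining $\Omega_n$, and that $b_n\leq Cn\epsilon_n$. Then $|\Pi S_n|\leq C\epsilon_nb_n$.*

*Proof.* By (5), $|S_k|\leq2k\epsilon_k$. Lemma 1(ii) then gives $b_k\leq Ck\epsilon_k$, so $(S_k,b_k)$ is tame. Choose $a\in(1/2,3/5)$ such that no eigenvalue has real part in $(1/2,a]$. By Lemma 2(i), $|\Pi_aS_n|\leq C\epsilon_nb_n$ and $b_k\leq Cb_n(k/n)^{3/5}$.

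It remains to treat $\Pi'=\Pi-\Pi_a$, for which $\|t^{-\mathcal L}\Pi'\|\leq Ct^{-2/5}$ when $t\geq1$. By (7), $(k/n)^{-\mathcal L}\Pi'\hat S_k$ converges to some $A\in\Pi'\mathbb S$ with $|A-\Pi'S_n|\leq C\epsilon_nb_n$. Moreover, as $k\to\infty$ with $n$ fixed,
$$\Pi'\hat S_k-(k/n)^{\mathcal L}A=-\sum_{j\geq k}\big(k/(j+1)\big)^{\mathcal L}\Pi'e_j=O(\epsilon_kk^{3/5}).$$
Therefore $\Pi'S_k=(k/n)^{\mathcal L}A+o(\sqrt k)$.

Let $z$ be an eigenvalue with real part $1/2$. The component of $(k/n)^{\mathcal L}A$ in its complex generalised eigenspace is $k^z$ times a polynomial in $\log k$. Since $S_k=O(\sqrt{k\log k})$, the polynomial is constant. Applying (6) to both sequences shows that the constant is zero. Hence $A=0$, which proves the lemma. $\square$

We now compare the futures generated by two samples with the same mean. Fix $1<T\leq\infty$. Let $\mathbf x=(\xi_1,\ldots,\xi_n)$ and $Y=\{\mu_k\mid n\leq k\leq nT\}$, and let $\mathsf K(\mathbf x,\cdot)$ be the conditional law of $Y$ given $\mathbf x$. Let $\mathbf x'$ be a conditionally independent copy of $\mathbf x$ given $\mu_n$, with the pair $(\mathbf x,\mathbf x')$ independent of $\{\xi_k\mid k>n\}$. Write
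$$\mathcal E(h,\Delta)=\exp\{\langle h,\Delta\rangle-\tfrac12\langle h,Q_Th\rangle\}.$$

**Proposition.** *Assume* (A)*, and suppose that $T<\infty$ or $q=0$. There are measurable functions $\ell_n\geq0$ such that*
$$\ell_n(\mathbf x,\mathbf x',y)\,\mathsf K(\mathbf x,dy)\leq\mathsf K(\mathbf x',dy)\tag{8}$$
*and*
$$\ell_n(\mathbf x,\mathbf x',Y)-\mathcal E(Z_n'-Z_n,\Delta_n)\stackrel{\mathrm P}{\longrightarrow}0.$$
*Here $\Delta_n$ is a function of $\{\xi_k\mid k>n\}$ and converges in law to $N(0,Q_T)$.*

*Proof.* For a finite integer $N\in[n,nT]$, let $\mathcal G_N$ be the event that:

- $\{\xi_i\}$ is regular on $[n,N]$ and $\mathbf x'$ starts a companion of it;
- the first $N$ terms of both sequences lie in $\{p>0\}$;
- $\nu_k$ and $\nu_k'$ are within $\delta$ of $\nu$ for $n\leq k\leq N$.

On $\mathcal G_N$ the two sequences have the same sample Fréchet means from time $n$ to time $N$. For fixed $\mathbf x,\mathbf x'$, the triangular map $(\xi_k)_{n<k\leq N}\mapsto(\xi_k')_{n<k\leq N}$ is therefore injective there, since the means determine the observations. Put
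$$J_k=\frac{p(\xi'_{k+1})}{p(\xi_{k+1})}\,\big|\det\{I+\nabla v_k(\xi_{k+1})\}\big|.\tag{9}$$
By change of variables, $1_{\mathcal G_N}\prod_{n\leq k<N}J_k$ satisfies (8) on events determined by $\mu_n,\ldots,\mu_N$. If $T<\infty$, let $\ell_n$ be this product with $N=[nT]$. If $T=\infty$, let $\ell_n$ be its lower limit as $N\to\infty$. Fatou's lemma gives (8) on cylinder sets, and hence on all sets.

Every Sobolev norm on $B$ of $U_n-\mathrm E[U_n]$ has mean square $O(n)$, and the same holds for $U_n'$. So $b_n/\sqrt n$ is tight, and it suffices to work on $\{b_n\leq r\sqrt n\}$ for fixed $r$. Constants may now depend on $r$ and $T$. Put $h=S_n/\sqrt n$. With probability tending to one, $\Omega_n$ occurs and $W_1(\nu_n',\nu)\leq\delta/4$. On that event $D_n(m_n)=0$, so
$$\sum_{i\leq n}(\xi_i'-\xi_i)=D_n(0)=O(\epsilon_nb_n),\qquad\text{and hence}\qquad h=Z_n'-Z_n+O(\epsilon_n).$$

Choose $a\in(0,1/2)$, greater than the real parts of all eigenvalues if $T=\infty$. Then $\|t^{\mathcal L}\|\leq Ct^a$ for $1\leq t\leq T$. On the same event, apply Lemma 2(i) on finite intervals, up to the first time at which $b_k>k\epsilon_k$. We use the exponent $a$ if $T=\infty$, and a positive exponent above all the real parts if $T<\infty$. In both cases the projection vanishes, and we obtain
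$$b_k\leq C\sqrt n\,(k/n)^a<k\epsilon_k\qquad(k\leq nT).$$
So that time is never reached. By (7), $S_k=(k/n)^{\mathcal L}S_n+O(\epsilon_n\sqrt n(k/n)^a)$. Lemma 1(i) now gives
$$\|v_k-v_k^*\|_{C^1(K^+)}\leq C\epsilon_n\omega_k,\qquad v_k^*(\xi)=\frac{\sqrt n}k\big\{(k/n)^{\mathcal L}h\big\}\Lambda^{-1}\xi,\qquad\omega_k=\frac{\sqrt n}k(k/n)^a.\tag{10}$$
Note that $\sum_k\omega_k^2\leq C$ and $\max_k\omega_k=n^{-1/2}$. Whenever $v_k$ is undefined or violates (10), replace it by $v_k^*$. It remains a function of $\mathbf x',\xi_1,\ldots,\xi_k$, and with probability tending to one no replacement is made.

Since $\sqrt p$ is Lipschitz, Rademacher's theorem and dominated convergence give, as $\|v\|=\|v\|_{C^1(K^+)}\to0$,
$$\{p(\xi+v)\det(I+\nabla v)\}^{1/2}=\sqrt p+\langle\nabla\sqrt p,v\rangle+\tfrac12\sqrt p\,\operatorname{div}v+o(\|v\|)\qquad\text{in }L^2(K^+).$$
The left side has norm one, because $\xi\mapsto\xi+v$ is injective and its image contains $K$. The three explicit terms on the right vanish almost everywhere on $\{p=0\}$. Put
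$$\zeta_k=J_k^{1/2}-1,\qquad\gamma_k=\frac{\sqrt n}k\big\langle s(\xi_{k+1}),(k/n)^{\mathcal L}h\big\rangle,$$
and write $\mathrm E_k$ for expectation given $\mathbf x',\xi_1,\ldots,\xi_k$. It follows that, uniformly in $k$,
$$\mathrm E_k[(\zeta_k-\gamma_k/2)^2]=o(\omega_k^2),\qquad2\mathrm E_k[\zeta_k]=-\mathrm E_k[\zeta_k^2]+o(\omega_k^2).\tag{11}$$

We have $\sum_k\gamma_k=\langle h,\Delta_n\rangle$, where
$$\Delta_n=\sum_{n\leq k<[nT]}\frac{\sqrt n}k\big((k/n)^{\mathcal L}\big)^{\top}s(\xi_{k+1}).$$
This is a sum of independent centred terms satisfying Lindeberg's condition, and its covariance is a Riemann sum for (2). Hence $\Delta_n$ converges in law to $N(0,Q_T)$, $\max_k|\gamma_k|\to0$ in probability, and both $\sum\gamma_k^2$ and $\sum\mathrm E_k[\gamma_k^2]$ equal $\langle h,Q_Th\rangle+o_{\mathrm P}(1)$. By (11) and the orthogonality of martingale differences, $\max_k|\zeta_k|\to0$ in probability and
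$$2\sum_k\zeta_k=\langle h,\Delta_n\rangle-\tfrac14\langle h,Q_Th\rangle+o_{\mathrm P}(1),\qquad\sum_k\zeta_k^2=\tfrac14\langle h,Q_Th\rangle+o_{\mathrm P}(1).$$
When $T=\infty$, these series converge almost surely by the martingale convergence theorem. Expanding $2\log(1+\zeta_k)$ gives $\sum_k\log J_k=\log\mathcal E(h,\Delta_n)+o_{\mathrm P}(1)$.

Finally, with probability tending to one, every $J_k$ is positive, so every $p(\xi_k')$ is positive, and
$$W_1(\nu_k',\nu)\leq W_1(\nu_k,\nu)+W_1(\nu_n',\nu_n)+Cn^{-1/2}\leq\delta.$$
Then all the events $\mathcal G_N$ occur, which completes the proof. $\square$

## 3. The main results

For $1<T\leq\infty$, let $\mathsf P_n$ be the law of $\{\mu_k\mid1\leq k\leq nT\}$. Let $\mathsf P_n^*$ be the law under which $\{\mu_k\mid k\leq n\}$ and $\{\mu_k\mid n\leq k\leq nT\}$ keep their distributions but are conditionally independent given $\mu_n$. We measure the failure of the Markov property at time $n$ by
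$$\beta_n(T)=\|\mathsf P_n-\mathsf P_n^*\|=\sup_F|\mathsf P_n(F)-\mathsf P_n^*(F)|.$$
For Euclidean means, $\beta_n(T)=0$.

To condition on the exact values of the means, we use them as coordinates. Let
$$V=\Big\{\eta\in(\mathbb R^d)^n\ \Big|\ \sum_i\eta_i=0\Big\},$$
with measure $d\eta_1\cdots d\eta_{n-1}$ and norm $|\eta|=\max_i|\eta_i|$. Given $\eta\in V$ and $y=(y_n,\ldots,y_N)\in B^{N-n+1}$, define $\xi_1,\ldots,\xi_N$ by
$$u(y_n,\xi_i)=\eta_i\quad(i\leq n),\qquad U_k(y_k)=0\quad(n<k\leq N).\tag{12}$$
Call $(\eta,y)$ *admissible* if these points lie in $K$ and have sample means $\mu_k=\exp_\mu y_k$ for $n\leq k\leq N$. The admissible pairs parametrise the event that $\mu_n,\ldots,\mu_N\in\exp_\mu B$. On this event, $(\eta,y)$ has density
$$f_N(\eta,y)=1_{\{\text{admissible}\}}\prod_{i=1}^N\frac{p(\xi_i)}{\det\partial_\xi u(y_{\max(i,n)},\xi_i)}\prod_{k=n}^N|\det\nabla U_k(y_k)|.\tag{13}$$
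To check the Jacobian, note that $\partial_\xi u\,d\xi_i=d\eta_i-\partial_xu\,dy_n$ for $i\leq n$, and that the right sides sum to $-\nabla U_n\,dy_n$. The remaining variables enter triangularly.

**Lemma 4.** *The conditional law of $Z_n$ given $\mu_n$ converges weakly, in probability, to $N(0,\Sigma)$.*

*Proof.* Let $p_x$ be the density of $u(x,\xi_1)$. Let $\Gamma=\operatorname{cov}(\xi_1)$, and let $\varphi$ be the density of $N(0,\Lambda^{-1}\Gamma\Lambda^{-1})$. Write $y_n=z/\sqrt n$, fix $r$, and consider on $\{|z|\leq r\}\times V$ the measure
$$\pi_n(dz,d\eta)=n^{d/2}\det\Lambda\,\prod_{i=1}^np_{z/\sqrt n}(\eta_i)\,dz\,d\eta.$$
Put $\hat p(t,\theta,x)=\mathrm E[\exp\{\mathrm i\langle t,u(x,\xi_1)\rangle+\mathrm i\langle\theta,\tilde H(\xi_1)\rangle\}]$. By Fourier inversion, the $z$-marginal of $e^{\mathrm i\langle\theta,Z_n\rangle}\pi_n$ has density
$$\frac{\det\Lambda}{(2\pi)^d}\int_{\mathbb R^d}\hat p\Big(\frac t{\sqrt n},\frac\theta{\sqrt n},\frac z{\sqrt n}\Big)^n\,dt.\tag{14}$$
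Since $\mathrm E[u(x,\xi_1)]=-\Lambda x+O(|x|^2)$, and $\tilde H(\xi_1)$ is uncorrelated with $\xi_1$, the integrand converges, uniformly in $|z|\leq r$, to
$$\exp\{-\mathrm i\langle t,\Lambda z\rangle-\tfrac12\langle t,\Gamma t\rangle-\tfrac12\langle\theta,\Sigma\theta\rangle\}.$$

For small $x$ and $\theta$, we have three bounds. For small $t$, Taylor's formula gives $|\hat p|\leq\exp(-c|t|^2+C|\theta|^2)$. For large $t$, integration by parts gives $|\hat p|\leq C/|t|$. In the intermediate range, $|\hat p|\leq1-c$ by continuity, since $\xi_1$ has a density. These bounds allow passage to the limit in (14), which therefore converges uniformly to $\varphi(z)e^{-\langle\theta,\Sigma\theta\rangle/2}$. In particular, the total mass of $\pi_n$ tends to $\int_{|z|\leq r}\varphi$.

On the set where (5) holds for $k=n$, formulae (4) and (13) show that the true law of $(z,\eta)$ is $\{1+O(\epsilon_n)\}\pi_n$. By (4) and the central limit theorem, the probability of this set, intersected with $\{|z|\leq r\}$, also tends to $\int_{|z|\leq r}\varphi$. Hence $\pi_n$ differs from the true law on $\{|z|\leq r\}$ by $o(1)$ in total variation. Letting $r\to\infty$, we obtain
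$$\mathrm E[e^{\mathrm i\langle\theta,Z_n\rangle}\mid\mu_n]\longrightarrow e^{-\langle\theta,\Sigma\theta\rangle/2}\qquad\text{in }L^1$$
for every $\theta$, which gives the result. $\square$

We can now identify the dependence that survives in the limit.

**Theorem 1.** *Assume* (A)*. Let $1<T\leq\infty$, with $q=0$ if $T=\infty$. Let $Z\sim N(0,\Sigma)$ and $G\sim N(0,I)$ be independent random elements of $\mathbb S$. Then $\beta_n(T)\to\beta(T)$, where $\beta(T)$ is the total variation distance between the law of*
$$\big(Z,\ Q_T^{1/2}Z+G\big)$$
*and the product of its two marginals. Moreover, $\beta(T)<1$, and $\beta(T)>0$ if and only if $\Sigma\neq0$. The last condition holds whenever the curvature tensor is nonzero at some point of the support of $X_1$.*

*Proof.* By Lemma 4 and the Proposition, $(Z_n,Z_n',\Delta_n)$ converges in law to $(Z,Z',\Delta)$, where $\Delta=Q_T^{1/2}G$ and $Z'$ is a copy of $Z$ independent of $(Z,G)$. So $\ell_n$ converges in law to $\mathcal E(Z'-Z,\Delta)$, which has mean one. Since $\mathrm E[\ell_n]\leq1$ by (8), it follows that $\mathrm E[\ell_n]\to1$ and that $\{\ell_n\}$ is uniformly integrable.

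Let $\bar\ell_n$ be the average of $\ell_n(\mathbf x,\mathbf x',Y)$ over the conditional law of $\mathbf x'$ given $\mu_n$. By (8), $\bar\ell_n\mathsf P_n\leq\mathsf P_n^*$. Hence
$$\big|\beta_n(T)-\mathrm E[(1-\bar\ell_n)_+]\big|\leq1-\mathrm E[\ell_n]\longrightarrow0.$$
For fixed $r$, Lemma 4 and the Proposition show that the same average of $\ell_n\wedge r$ differs by $o_{\mathrm P}(1)$ from
$$\int\{\mathcal E(z-Z_n,\Delta_n)\wedge r\}\,N(0,\Sigma)(dz).$$
Uniform integrability lets us remove the truncation. Thus $\beta_n(T)\to\mathrm E[(1-\bar\ell)_+]$, where
$$\bar\ell=\int\mathcal E(z-Z,Q_T^{1/2}G)\,N(0,\Sigma)(dz).$$
This $\bar\ell$ is the density of the product of the marginals of $(Z,Q_T^{1/2}Z+G)$ with respect to their joint law, so the limit is $\beta(T)$. It is less than one because $\bar\ell>0$. It is zero exactly when the two components are independent. As $Q_T$ is invertible, that means $\Sigma=0$.

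Finally, let $g(\xi)$ be the metric tensor in normal coordinates at $\mu$. The squared distance satisfies $\langle g^{-1}\nabla_\xi\Psi,\nabla_\xi\Psi\rangle=2\Psi$, and
$$\Psi(x,\xi)=\tfrac12|\xi|^2-\langle x,\xi\rangle+\tfrac12\langle H(\xi)x,x\rangle+O(|x|^3).$$
Comparing the terms quadratic in $x$, and using Gauss's lemma $g(\xi)\xi=\xi$, gives
$$g(\xi)^{-1}=H(\xi)-dH(\xi)[\xi].$$
If $\Sigma=0$, then $H$ is affine on the open set $\{p>0\}$, so $g$ is constant there. The curvature then vanishes on this set and on its closure. $\square$

The dependence accumulates over successive time scales, with the following consequence.

**Corollary.** *Assume* (A)*, and suppose that the curvature tensor is nonzero at some point of the support of $X_1$. Then the law of $\{\mu_k\mid k\geq1\}$ is singular with respect to the law of every Markov chain on $\mathbf M$, whether time-homogeneous or not.*

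*Proof.* Suppose otherwise. Then there are a Markov law, a probability measure $\mathsf R$ and a constant $c>0$ such that $c\mathsf R$ is dominated both by the Markov law and by the law of $\{\mu_k\}$.

The theorem of Blackwell and Dubins [7] states that, if $\mathsf R$ is absolutely continuous with respect to another law, then their conditional laws of the future given the first $n$ coordinates merge in total variation, $\mathsf R$-almost surely. Apply it twice, and take $T=2$. We find that $\|\mathsf K(\mathbf x,\cdot)-\mathsf Q_n(\mu_n,\cdot)\|\to0$ $\mathsf R$-almost surely, where $\mathsf Q_n$ is the corresponding kernel of the Markov chain. So, for each $\varepsilon>0$, this distance is below $\varepsilon$ with probability at least $c-o(1)$. Since $\mathbf x$ and $\mathbf x'$ are i.i.d. given $\mu_n$, Jensen's inequality gives
$$\liminf_{n\to\infty}\mathrm P\big(\|\mathsf K(\mathbf x,\cdot)-\mathsf K(\mathbf x',\cdot)\|<2\varepsilon\big)\geq c^2.$$

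On the other hand, (8) gives
$$\|\mathsf K(\mathbf x,\cdot)-\mathsf K(\mathbf x',\cdot)\|\geq\mathrm E[(\ell_n-1)_+\wedge1\mid\mathbf x,\mathbf x'].$$
The right side converges in law to $\mathrm E[(\mathcal E(Z'-Z,\Delta)-1)_+\wedge1\mid Z,Z']$. This is almost surely positive, because $\Sigma\neq0$ and $Q_2$ is positive definite. For small $\varepsilon$ we have a contradiction. $\square$

It remains to treat the infinite future when $q\geq1$. By (13), when $\mu_n$ is near $\mu$, conditioning on $\mu_n$ leaves the first $n$ observations with a density on a manifold of dimension $(n-1)d$. The next theorem shows that, on $\Omega_n$, the later means remove exactly $q$ further dimensions. We write $\mathcal H^j$ for $j$-dimensional Hausdorff measure on $(\mathbb R^d)^n$, and recall that $\mathrm P(\Omega_n)\to1$.

**Theorem 2.** *Assume* (A)*. For every sufficiently large $n$, the random measure*
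$$\kappa_n=\mathrm P\big(\{(\xi_1,\ldots,\xi_n)\in\cdot\,\}\cap\Omega_n\ \big|\ \mu_n,\mu_{n+1},\ldots\big)$$
*almost surely has the following two properties.*

(i) *It is carried by a set of finite $\mathcal H^{(n-1)d-q}$ measure.*

(ii) *It is bounded above by $C_n\mathcal H^{(n-1)d-q}$.*

*If $q\geq1$, then $\beta_n(\infty)\geq\mathrm P(\Omega_n)$. Consequently, $\beta_n(\infty)\to1$ if and only if $\mathcal L$ has an eigenvalue with real part at least $1/2$.*

*Proof.* For given $y_n$, the correspondence (12) between $\mathbf x$ and $\eta$ is bi-Lipschitz, uniformly in $y_n$. So we may work with $\eta$.

*Step 1: local coordinates.* The values of $\eta$ that occur on $\Omega_n$ form a bounded set. Cover it by finitely many sets $\mathcal N=\{|\eta-\eta^0|<\epsilon_n\}$ with centres in that set, and fix one of them. Define $\iota:\Pi\mathbb S\to V$ by
$$\iota A=(A\Lambda^{-1}\eta_i^0)_{i\leq n}.$$
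Consider a sequence that is regular at time $n$ and a companion, with coordinates $\eta,\eta'$ within $2\epsilon_n$ of $\eta^0$. By (3) and (4),
$$\xi_i=\eta_i^0+O(\epsilon_n),\qquad\xi_i'-\xi_i=\{I+O(\epsilon_n)\}(\eta_i'-\eta_i).$$
Hence, if $\eta'-\eta=\iota A+w$, Taylor's formula and regularity give
$$S_n=n\mathcal LA+O(n\epsilon_n|A|+n|w|),\qquad b_n\leq Cn|\eta'-\eta|\leq Cn(|A|+|w|).\tag{15}$$
The same estimates hold for the derivative in the direction $\iota A+w$. Since $\mathcal L$ is invertible on $\Pi\mathbb S$, they imply
$$|\Pi S_n|\leq C\epsilon_nb_n\quad\Longrightarrow\quad|A|\leq C|w|.\tag{16}$$
Taking $\eta'=\eta=\eta^0$ and $w=0$ shows in particular that $\iota$ is injective. Let $V^+$ be its image, which has dimension $q$. Fix a complement $V^-$, of dimension $(n-1)d-q$, and write $\eta=\eta^++\eta^-$.

*Step 2: proof of* (i). Fix $\mu_n,\mu_{n+1},\ldots$. Any two sequences in $\Omega_n$ with these means are companions. If both have coordinates in $\mathcal N$, then $b_n\leq Cn\epsilon_n$ by (15), so Lemma 3 and (16) apply. Thus the possible values of $\eta$ in $\mathcal N$ lie on a bounded Lipschitz graph over a subset of $V^-$. This proves (i).

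If $q\geq1$, these graphs are Lebesgue null in $V$. Under $\mathsf P_n^*$ with $T=\infty$, the conditional law of $\eta$ given the future is its law given $\mu_n$, which has a density by (13). So $\Omega_n$, viewed as a set of paths of means, has $\mathsf P_n^*$-measure zero, and $\beta_n(\infty)\geq\mathrm P(\Omega_n)$. Together with Theorem 1, this proves the last assertion of the theorem.

*Step 3: a flow preserving the means.* To prove (ii), we show that $\eta^-$ has a bounded conditional density given any finite part of the future, with a bound independent of its length. Fix $N<\infty$ and $y=(y_n,\ldots,y_N)$. Each $\eta\in V$ determines a sequence through (12). Let $\mathcal R$ be the open set of $\eta$ with $|\eta-\eta^0|<2\epsilon_n$ whose sequence is regular on $[n,N]$. Let $\mathcal T\subset\mathcal R$ be the set of $\eta\in\mathcal N$ whose sequence satisfies (5) for $n\leq k\leq N$. Define the smooth map
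$$F(\eta)=\Pi\sum_{i\leq N}H(\xi_i).$$
Choose $a\in(0,1/2)$ such that no eigenvalue has real part in $[a,1/2)$. Then $\Pi_a=\Pi$.

At a point of $\mathcal R$, differentiation in a direction $\dot\eta$ gives a tame sequence $(\dot S_k,\dot b_k)$. For $\dot\eta=\iota A$, define linear maps $P_k$ on $\Pi\mathbb S$ by $P_kA=\Pi(I+R_k)\dot S_k$. By (15), $P_n=n\{\mathcal L+O(\epsilon_n)\}$ and $\dot b_n\leq C_0|\Pi\dot S_n|$. Lemma 2(ii) then gives
$$P_{k+1}=\{(1+1/k)^{\mathcal L}+O(\epsilon_k/k)\}P_k.$$
Since $P_N=dF\circ\iota$ and $\sum\epsilon_k/k<\infty$, it follows that
$$c\leq\frac{|\det(dF\circ\iota)|}{n^q(N/n)^{\operatorname{tr}(\Pi\mathcal L)}}\leq C\qquad\text{throughout }\mathcal R.\tag{17}$$
When $q=0$, the determinant is interpreted as one.

For $w\in V^-$, there is therefore a unique smooth vector field $\dot\eta=\iota A(\eta)+w$ on $\mathcal R$ with $dF(\dot\eta)=0$, that is, with $\Pi\dot S_N=0$. Lemma 2(i) and (16) give $|A(\eta)|\leq C|w|$. Lemmas 2(i) and 1(i) then give
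$$\dot b_k\leq C_n|w|k^a\quad(n\leq k\leq N),\qquad|\dot\xi_k|\leq C_n|w|k^{a-1}\quad(1\leq k\leq N).$$
Start the flow of this field at $\eta\in\mathcal T$, with $|w|\leq r_n$. Up to time one, and while it stays in $\mathcal R$, it produces companions of the initial sequence with
$$|\eta'-\eta|\leq Cr_n,\qquad b_k\leq C_nr_nk^a,\qquad|\xi_k'-\xi_k|\leq C_nr_nk^{a-1}.\tag{18}$$
The partial sums of $\phi$ thus change by at most $C_nr_nk^a$. We can choose $r_n>0$, independently of $N$ and $y$, so that this change is at most $k\epsilon_k/2$, each $\xi_k$ moves by at most $1/2$, and $\eta$ moves by at most $\epsilon_n/2$. The flow then stays in a compact subset of $\mathcal R$ and exists up to time one.

The time-one map $\Phi_w$ is injective, and is smooth near $\mathcal T$. It sends the slice $\eta^-+V^+$ into the slice $\eta^-+w+V^+$, and $F\circ\Phi_w=F$. By (17), its Jacobian along the slices is at least $c$ in absolute value.

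*Step 4: the change in density.* We claim that, after decreasing $r_n$ if necessary,
$$f_N(\Phi_w\eta,y)\geq c_nf_N(\eta,y)\qquad(\eta\in\mathcal T,\ |w|\leq r_n).\tag{19}$$
By (5), $p(\xi_k)\geq c_n/k$. Since $\sqrt p$ is Lipschitz and $a<1/2$, (18) gives $\frac14\leq p(\xi_k')/p(\xi_k)\leq4$ for small $r_n$. It also gives $W_1(\nu_k',\nu)\leq\delta$ for $n\leq k\leq N$. So $(\Phi_w\eta,y)$ is admissible. By (13) and the chain rule,
$$\frac{f_N(\Phi_w\eta,y)}{f_N(\eta,y)}=\frac{f_n(\Phi_w\eta,y_n)}{f_n(\eta,y_n)}\prod_{n\leq k<N}J_k,$$
with $J_k$ as in (9). The first factor is at least $c_n$. Taylor's formula, the bound $|\nabla p|^2\leq Cp$ and Lemma 1(i) give
$$\log J_k=\Big\langle s(\xi_{k+1}),\frac{S_k}k\Big\rangle+O\Big(\frac{(\epsilon_k+b_k/k)\,b_k}{k\,p(\xi_{k+1})}\Big).$$

By (18), the error is at most $C_nk^{-1-c}/p(\xi_{k+1})$. Its sum over $k$ is at most $C_n$, by summation by parts and the second bound in (5). For the main term, (18) gives
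$$|S_k/k|\leq C_nk^{a-1},\qquad|S_{k+1}/(k+1)-S_k/k|\leq C_nk^{a-2}.$$
The partial sums of $s(\xi_k)$ are at most $k\epsilon_k$. Summation by parts therefore bounds the sum of the main terms by $C_n(1+\sum_k\epsilon_kk^{a-1})$, which is finite. This proves (19).

*Step 5: proof of* (ii). Change variables by $\Phi_w$ in a slice and use (19). For $|w|\leq r_n$, this gives
$$\int_{V^+}1_{\mathcal T}(\eta^++\eta^-)\,f_N(\eta^++\eta^-,y)\,d\eta^+\leq C_n\int_{V^+}f_N(\eta^++\eta^-+w,y)\,d\eta^+.$$
Averaging over $w$ bounds the left side by $C_n\int_Vf_N(\eta,y)\,d\eta$. Hence, for every Borel set $D\subset V^-$ and every event $\mathcal A$ determined by $\mu_n,\ldots,\mu_N$,
$$\mathrm P(\Omega_n\cap\{\eta\in\mathcal N,\ \eta^-\in D\}\cap\mathcal A)\leq C_n\operatorname{vol}(D)\,\mathrm P(\mathcal A).$$
The constant does not depend on $N$, so the inequality extends to all $\mathcal A\in\sigma(\mu_n,\mu_{n+1},\ldots)$. Apply it to the balls $D$ with rational centres and radii, and sum over the finitely many sets $\mathcal N$. Almost surely, $\kappa_n$ then gives each Borel set of diameter $t$ mass at most $C_nt^{(n-1)d-q}$. By the definition of Hausdorff measure, this proves (ii). $\square$

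We conclude by showing that both phases occur. Let $d\geq2$, and let $\mathbf M$ be the hyperbolic space of curvature $-1$ or the unit sphere. Take a compactly supported $C^2$ density that is rotationally symmetric about a point $\mu$. On the sphere, suppose that its support lies in the open hemisphere centred at $\mu$. In both cases the Fréchet mean is unique, and on the sphere it lies in that hemisphere [2]. By symmetry it is $\mu$.

With $r=|\xi|$ and $\theta=\xi/r$, we have
$$H(\xi)=\psi(r)I+\{1-\psi(r)\}\theta\theta^\top,$$
where $\psi(r)=r\coth r$ in hyperbolic space and $\psi(r)=r\cot r$ on the sphere. So $\Lambda=d^{-1}\{1+(d-1)\mathrm E[\psi]\}I$ is positive definite, and (A) holds. Differentiating,
$$dH(\xi)[A\xi]=r\psi'\langle\theta,A\theta\rangle(I-\theta\theta^\top)+(1-\psi)\{A\theta\theta^\top+\theta\theta^\top A-2\langle\theta,A\theta\rangle\theta\theta^\top\}.$$
For traceless $A$, we have $\mathrm E[\langle\theta,A\theta\rangle\theta\theta^\top]=2A/\{d(d+2)\}$. It follows that $\mathcal L$ acts on multiples of $I$ and on traceless matrices by the respective scalars
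$$\lambda_1=\frac{(d-1)\mathrm E[r\psi']}{1+(d-1)\mathrm E[\psi]},\qquad\lambda_2=\frac{2\,\mathrm E[d(1-\psi)-r\psi']}{(d+2)\{1+(d-1)\mathrm E[\psi]\}}.$$

In hyperbolic space, $\lambda_2<0<\lambda_1$. Thus $q=1$ if
$$\mathrm E\Big[r\coth r-\frac{2r^2}{\sinh^2r}\Big]\geq\frac1{d-1},$$
and $q=0$ otherwise. On the sphere, $\lambda_1<0<\lambda_2$. Thus $q=(d-1)(d+2)/2$ if
$$\mathrm E\Big[(d^2+5d+2)\,r\cot r-\frac{4r^2}{\sin^2r}\Big]\leq3d-2,$$
and $q=0$ otherwise. Both inequalities fail for data concentrated near $\mu$. The first holds for data far enough from $\mu$, and the second for data close enough to the boundary of the hemisphere. For $d=2$ and nearly constant $r$, they give the critical radii quoted in the introduction.

Our arguments use the smoothness of the squared distance on a compact support. They do not cover densities with unbounded support or with support meeting the cut locus of $\mu$, and Theorem 2 makes no assertion off the events $\Omega_n$.
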